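\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\cG{\mathcal{G}}
\def\cN{\mathcal{N}}
\def\TV{\mathrm{TV}}
\def\osc{\mathrm{osc}}
\def\f{\mathbf{f}}
\def\tf{\tilde{\mathbf{f}}}

\title{A Sharp Rate for the Null Distribution of the\\ Higher-Order Kolmogorov-Smirnov Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $k$th-order Kolmogorov-Smirnov (KS) statistic is known to converge under the null to the supremum of a Gaussian process, given $2k+\delta$ moments. We determine how fast. For every $k\ge1$, under a mild condition on the density, the error in Kolmogorov distance is $O(m^{-\gamma})$ for all $\gamma\le1$ with $\gamma<\delta/(2k)$, where $m$ is the smaller sample size. With more than $4k$ moments, the error is thus $O(1/m)$, with no logarithmic factor, whereas for the classical KS test it is of order $1/\sqrt m$. We also give the $1/m$ term in the expansion of the null distribution, and show that neither of the exponents $1$ and $\delta/(2k)$ can be increased.
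\end{abstract}

\section{INTRODUCTION}

Consider independent samples $x_1,\dots,x_m\sim P$ and $y_1,\dots,y_n\sim Q$ on $\R$, with $m\le n$, and write $z_1,\dots,z_N$ for their concatenation. Refining a proposal of Wang et al.\ (2014), Sadhanala et al.\ (2019) test $P=Q$ with an integral probability metric $T$ over functions that are pinned at the origin and whose $k$th derivative has total variation at most 1. Their representer theorem gives
$$
T=\sup_{g\in\cG_k}\bigg|\frac1m\sum_{i=1}^m g(x_i)-\frac1n\sum_{i=1}^n g(y_i)\bigg|,\qquad
\cG_k=\{g_t^+:t\ge0\}\cup\{g_t^-:t\le0\},
$$
where $g_t^+(x)=(x-t)_+^k/k!$ and $g_t^-(x)=(t-x)_+^k/k!$. We call $t$ the \emph{knot}. The case $k=0$ is the classical KS statistic.

Let $G$ be the centered Gaussian process with $\mathrm{Cov}(Gf,Gg)=P(fg)-Pf\,Pg$, and put $\|z\|=\sup_{g\in\cG_k}|z(g)|$. Theorem 3 of Sadhanala et al.\ (2019) states that if $P=Q$ and
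\begin{equation}\label{eq:mom}
\E_{X\sim P}|X|^{2k+\delta}<\infty
\end{equation}
for some $\delta>0$, then $\sqrt{mn/N}\,T$ converges in distribution to $\|G\|$. It gives no rate. We assume $P=Q$ throughout, and study
$$
\Delta_{m,n}=\sup_{r}|H_{m,n}(r)-H(r)|,\qquad H_{m,n}(r)=\P\big(\sqrt{mn/N}\,T\le r\big),\quad H(r)=\P(\|G\|\le r).
$$

\paragraph{A Rate Beyond $1/\sqrt m$.} Let $S(x)=\P(X>x)$ for $x\ge0$ and $S(x)=\P(X<x)$ for $x<0$. We assume that $P$ has a density $p$ such that, for some $a\ge1$,
\begin{equation}\label{eq:den}
a^{-1}S(x)^{a}\le p(x)\le a\,S(x)^{-a}\quad\text{whenever }S(x)>0.
\end{equation}
The density need not be continuous. Condition \eqref{eq:den} holds for the normal, Student, logistic, Laplace and exponential laws, and for the uniform law on any closed interval containing 0. Our main result, Theorem \ref{thm:rate}, is that for $k\ge1$, conditions \eqref{eq:mom} and \eqref{eq:den} imply
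$$
\Delta_{m,n}\le Cm^{-\gamma}\quad\text{for every }\gamma\le1\text{ with }\gamma<\delta/(2k).
$$

\paragraph{Motivating Calculation.} The following heuristic suggests why $k\ge1$ differs from $k=0$. As a function of the knot, $G$ has fluctuations of size $\epsilon^{k+1/2}$ at spatial scale $\epsilon$. In the sample, each such fluctuation is driven by about $m\epsilon$ observations. Since $T$ is two-sided, skewness cancels, and the relative error of the normal approximation should be $1/(m\epsilon)$. Scale $\epsilon$ then contributes $\epsilon^{k-1/2}/m$. For $k=0$ the finest scale $\epsilon=1/m$ dominates and gives $1/\sqrt m$. For $k\ge1$ the sum over dyadic scales is $O(1/m)$. The obstacle to a proof is that the sup norm is not smooth.

\paragraph{Summary of Contributions.}
\begin{itemize}
\item We prove the rate above, for all $k\ge1$ and with no restriction on $n/m$.
\item Given more than $4k$ moments, we expand $H_{m,n}$ up to a uniform error $o(1/m)$.
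\item We show that the order $1/m$ is attained for every $k\ge1$, and that the exponent $\delta/(2k)$ cannot be increased.
\end{itemize}

\paragraph{Other Related Work.} Paik et al.\ (2023) extend the test and its null limit to $\R^d$, also without a rate for that limit. For compactly supported $P$, the construction of Koml\'os et al.\ (1975) couples the statistic to its limit within $O(m^{-1/2}\log m)$. Alvarez-Andrade et al.\ (2016) use strong approximation in this way for a related family of integrated empirical processes. General bounds for suprema and maxima (Chernozhukov et al., 2014, 2023) are no better than $m^{-1/2}$. We know of no earlier $o(m^{-1/2})$ bound on $\Delta_{m,n}$.

Faster rates for symmetric sets go back to Esseen (1945). The rate $1/m$ is known for quadratic forms (Bentkus and G\"otze, 1996), and expansions are known for smooth functionals on Banach spaces (G\"otze, 1981). For maxima, the closest result is that of Koike (2024). For summands with Stein kernels, he gives an Edgeworth expansion over rectangles in $\R^d$ with remainder of order $\sigma_*^{-5}m^{-1}\log^3d\,\log m$, where $\sigma_*^2$ is the smallest eigenvalue of the covariance. Here $\sigma_*$ decays polynomially as a grid of knots is refined, so this does not give our rate.

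Our proof uses several existing ideas: the multiwavelets of Alpert (1993), derivative bounds for Gaussian measures of rectangles (Anderson et al., 1998; Fang and Koike, 2021), Lindeberg's replacement method, the convolution expansion of Bergstr\"om (1951), and the second moment method for mixtures (Ingster and Suslina, 2003).

\paragraph{Outline.} Section \ref{sec:smooth} shows that Gaussian ball probabilities are smooth functions of wavelet coefficients. Section \ref{sec:null} gives the rate and the expansion, Section \ref{sec:lower} gives lower bounds, and Section \ref{sec:disc} lists what remains open. All proofs are in the appendix.

\section{GAUSSIAN SMOOTHING}\label{sec:smooth}

In this section and the next, $k\ge1$, conditions \eqref{eq:mom} and \eqref{eq:den} hold, and $\gamma\in(0,1]$ satisfies $\gamma<\delta/(2k)$. We have $\sqrt{mn/N}\,T=\|Z\|$, where
$$
Z=\sum_{i=1}^Nw_i(\delta_{z_i}-P),\qquad w_i=w:=\sqrt{\frac n{mN}}\ \ (i\le m),\qquad w_i=-\sqrt{\frac m{nN}}\ \ (i>m).
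$$
Note that $\sum_iw_i^2=1$, $|w_i|\le m^{-1/2}$ and $w^2\ge1/(2m)$. We write $\|z\|_K$ for the supremum of $|z(g)|$ over $g\in\cG_k$ with knot in $K$, $\|\cdot\|_2$ for the $L_2(P)$ norm, and $h[f]$ for the map $g\mapsto P(fg)$. Polynomials have degree at most $k$ unless stated otherwise.

\subsection{A Multiscale Basis}

If one of the two half-lines has no mass, we ignore it. Cut each half-line, going outward from 0, into \emph{shells} that carry the fractions $1/2,1/4,\dots$ of its mass. The \emph{core} $K_s$ is the closed interval formed by the first $s$ shells on both sides. Its \emph{buffers} are the $(s+1)$st shells, and its \emph{tails} are the components of $K_s^c$. The \emph{cells} of generation $j\ge0$ are obtained by cutting each shell into $2^j$ intervals of equal length.

The mean-zero functions that are polynomial on each shell in $K_s$ and on each tail form a space of dimension $O(s)$, which increases with $s$. Choose nested $L_2(P)$-orthonormal bases of these spaces, and call their elements \emph{coarse}. For each cell $I$, choose $k+1$ orthonormal functions that are supported on $I$, polynomial on each half of $I$, and orthogonal to polynomials. Call these \emph{fine}, of the same generation as $I$.

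Let $f_\nu$, $\nu\in\cN(s,\ell)$, be the coarse functions for $K_s$ together with the fine functions in $K_s$ of generation less than $\ell$. Put $h_\nu=h[f_\nu]$. There are $O(s2^\ell)$ of these. Together with the constant 1, they are an orthonormal basis of the functions that are polynomial on each tail and on each generation-$\ell$ cell in $K_s$. Let $\Pi_{s,\ell}$ be the projection onto this space.

\paragraph{Parameters.} Let $q=2+\delta/k$. By \eqref{eq:mom} we can fix $c_0\in(0,1/2)$ with
\begin{equation}\label{eq:c0}
\int(1+|x|)^{k-1}S(x)^{1/2-c_0}\,dx<\infty.
\end{equation}
Fix $\kappa>0$ such that
$$
\kappa\le c_0/4,\qquad \kappa\le\frac1{100(k+1)},\qquad (1/2-\kappa)(q-2)\ge\gamma+\kappa.
$$
Fix an even integer $L\ge8/\kappa$, and put $\sigma^2=1/(4L)$ and $\bar\sigma^2=1-\sigma^2$. For a small $\eta>0$, let
$$
s_\ell=\lceil\eta\ell\rceil,\qquad \ell_*=\lceil\tfrac34\log_2m\rceil,\qquad s_*=s_{\ell_*},\qquad K=K_{s_*}.
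$$
Constants $C$ may depend on $P$, $k$ and these parameters, but not on $m,n,r,s,\ell$. All $O$ and $o$ terms are uniform in $r$ and in $n\ge m$, and we take $m$ large.

We write $\Lambda$ for a factor $C2^{C's}$ in which \emph{$C'$ depends only on $k$ and $a$}. Its value may change from line to line. Only finitely many $C'$ occur, and we choose $\eta\le\kappa/q$ so that $C'\eta\le\kappa/4$ for all of them. Thus when $s=s_\ell$, we have $\Lambda\le C2^{\kappa\ell/4}$, and $\Lambda$ absorbs any fixed power of $\ell$. When $s=s_*$, we have $\Lambda\le m^{\kappa/4}$, and $\Lambda$ absorbs any fixed power of $\log m$.

\begin{lemma}\label{lem:basis}
Let $s\ge1$. On $K_{s+1}$ we have $\Lambda^{-1}\le p\le\Lambda$ and $|x|\le\Lambda$, and each shell in $K_{s+1}$ has length at least $\Lambda^{-1}$. Moreover:
\begin{itemize}
\item[(a)] If $f$ is polynomial on a generation-$j$ cell in $K_{s+1}$ and zero elsewhere, then $\|f\|_\infty+\TV(f)\le\Lambda2^{j/2}\|f\|_2$. The coarse functions for $K_s$ satisfy $|f_\nu(x)|\le\Lambda(1+|x|^k)$.
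\item[(b)] If $f_\nu$ is a fine function on a generation-$j$ cell $I\subset K_s$, then $\|h_\nu\|\le\Lambda2^{-3j/2}$, and $h_\nu(g)=0$ unless the knot of $g$ is interior to $I$.
\item[(c)] If $g\in\cG_k$ has its knot in $K_s$, then $\TV(g-\Pi_{s,\ell}g)\le\Lambda2^{-\ell}$.
\item[(d)] Let $z$ be, on each side of 0, a polynomial of degree at most $k-1$ in the knot. Then $z=h[f]$ for knots in $K_s$, for some $f$ with $\|f\|_\infty\le\Lambda\|z\|_{K_s}$ that is polynomial with $P$-integral zero on each buffer, and zero elsewhere.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:gauss}
For any bounded $z$, any $\epsilon>0$, $s\ge1$, and any integer $A\ge1$:
\begin{itemize}
\item[(a)] If $\xi\sim N(0,1)$ and $\lambda>0$, then $\P(|\,\|z+\lambda\xi\|_{K_s}-r|\le\epsilon)\le2\epsilon/\lambda$. Also $\P(|\,\|z+\sigma G\|_{K_s}-r|\le\epsilon)\le\Lambda\epsilon$.
\item[(b)] $\P(\|z+\sigma G\|_{K_1}\le\epsilon)\le C_A\epsilon^A$.
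\item[(c)] $(\E\|G\|_{K_s^c}^A)^{1/A}\le C_A2^{-c_0s}$, and $\P(\|Z\|_{K^c}>2^{-c_0s_*/2})=o(m^{-\gamma})$.
\end{itemize}
\end{lemma}

\subsection{Derivatives of Ball Probabilities}

For $U:\R^d\to\R$, let $\|D^jU(\theta)\|$ be the supremum of $|D^jU(\theta)[u_1,\dots,u_j]|$ over $\|u_i\|_\infty\le1$. The next lemma needs no eigenvalue condition. It uses only disjointness of supports.

\begin{lemma}\label{lem:smooth}
Let $h_1,\dots,h_d$ be any bounded functions on $\cG_k$ that can be split into $J$ classes, such that the supports within each class are pairwise disjoint. Let $\xi\sim N(0,I_d)$. For any bounded $z$, the function $\Psi(\theta)=\P(\|z+\sum_\nu(\xi_\nu+\theta_\nu)h_\nu\|_{K_s}\le r)$ satisfies
$$
\|D^j\Psi(\theta)\|\le C_j\big(J\sqrt{\log(ed)}\big)^j,\qquad j\ge1,
$$
where $C_j$ depends only on $j$.
\end{lemma}

By Lemma \ref{lem:basis}(b), our $h_\nu$, $\nu\in\cN(s,\ell)$, split into $O(s+\ell)$ such classes: one for each coarse function and $k+1$ for each generation. Also $G$ is the sum of $\sum_\nu(Gf_\nu)h_\nu$ and an independent process. Hence
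$$
\Phi_{s,\ell}(\theta)=\P\bigg(\Big\|\sigma G+\sum_{\nu\in\cN(s,\ell)}\theta_\nu h_\nu\Big\|_{K_s}\le r\bigg)
$$
satisfies
\begin{equation}\label{eq:der}
\|D^j\Phi_{s,\ell}(\theta)\|\le C_j(s+\ell)^{3j/2}.
\end{equation}
Put $\Phi_0=0$ and $\Phi_\ell=\Phi_{s_\ell,\ell}$. Regard $U_\ell=\Phi_\ell-\Phi_{\ell-1}$ as a function of the coordinates in $\cN(s_\ell,\ell)$.

\begin{lemma}\label{lem:level}
Each $U_\ell$ is even. There is a constant $A_0$ such that, for $\ell\ge1$, $s=s_\ell$ and $0\le j\le6$,
$$
\|D^jU_\ell(\theta)\|\le\Lambda2^{-4\ell/3}(1+\|\theta\|_\infty)^{A_0}.
$$
\end{lemma}

\section{ASYMPTOTIC NULL}\label{sec:null}

\subsection{Sums With a Gaussian Component}

Call $W=v_0G'+\sum_{i\ge1}v_i(\delta_{X_i}-P)$ \emph{admissible} if the sum is finite, $\sum_{i\ge0}v_i^2=\bar\sigma^2$, and $|v_i|\le m^{-1/2}$ for $i\ge1$. Here $G'$ is a copy of $G$, $X_i\sim P$, and $G,G',X_1,X_2,\dots$ are independent. Write $\f$ for the vector of the $f_\nu$, and $\xi$ for a standard normal vector of the same dimension.

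\begin{proposition}\label{prop:hybrid}
Uniformly over admissible $W$ and $0\le\ell\le\ell_*$,
$$
\P(\|\sigma G+W\|_K\le r)-\P(\|G\|_K\le r)=\E\Phi_\ell(W\f)-\E\Phi_\ell(\bar\sigma\xi)+O(2^{-\ell/4}m^{-\gamma})+o(m^{-\gamma}).
$$
In particular, taking $\ell=0$, the left side is $O(m^{-\gamma})$.
\end{proposition}

\subsection{Removing the Gaussian Component}

The process $Z$ has no Gaussian component, but we can extrapolate to it from processes that do. Let $b=\lfloor m/(3L)\rfloor$, and select $L$ disjoint blocks of $3b$ observations from the first sample. Put $\sigma_0^2=3bw^2$, so that $\sigma_0\ge\sigma$. Let $Y_j$ be obtained from $Z$ by replacing the contributions of the first $j$ blocks with independent copies of $\sigma_0G$. For $j\ge1$, $Y_j$ has the law of $\sigma G+W$ for an admissible $W$.

\begin{proposition}\label{prop:extrap}
We have
$$
\P(\|Z\|_K\le r)=\sum_{j=1}^L(-1)^{j+1}\binom Lj\P(\|Y_j\|_K\le r)+O(m^{-1-\kappa/2}).
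$$
\end{proposition}

The idea is that slightly moving the observations of a block adds a small independent Gaussian process to it, while barely changing its law. This added noise is still larger than the error of the Koml\'os-Major-Tusn\'ady coupling at every scale that matters, so Lemma \ref{lem:smooth} applies.

\subsection{Rate and Expansion for Higher-Order KS}

The two propositions lead to the main result.

\begin{theorem}\label{thm:rate}
Fix $k\ge1$, and let $P=Q$ satisfy \eqref{eq:mom} and \eqref{eq:den}. For every $\gamma\in(0,1]$ with $\gamma<\delta/(2k)$, there is $C=C(P,k,\delta,\gamma)$ such that
$$
\Delta_{m,n}\le Cm^{-\gamma}\quad\text{for all }n\ge m\ge1.
$$
In particular, $\Delta_{m,n}\le C/m$ if $P$ has more than $4k$ moments.
\end{theorem}

\begin{theorem}\label{thm:exp}
Fix $k\ge1$, and let $P=Q$ satisfy \eqref{eq:den} and have more than $4k$ moments. There are bounded functions $H_3,H_4$, depending only on $P$ and $k$, such that as $m\to\infty$, uniformly in $r$ and $n\ge m$,
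$$
H_{m,n}(r)=H(r)+\frac{(n-m)^2}{mnN}H_3(r)+\frac{n^2-mn+m^2}{mnN}H_4(r)+o(1/m).
$$
They are the uniform limits as $\ell\to\infty$ of
$$
H_{3,\ell}=\tfrac1{72}\E D^6\Phi_\ell(\bar\sigma\xi)[\mathsf C_3\otimes\mathsf C_3],\qquad H_{4,\ell}=\tfrac1{24}\E D^4\Phi_\ell(\bar\sigma\xi)[\mathsf C_4],
$$
where $\mathsf C_j$ is the $j$th cumulant tensor of $\f(X)$.
\end{theorem}

\begin{remark}
Letting $n\to\infty$ in Theorem \ref{thm:rate} gives the same rate for the one-sample statistic. There $P$ is known, and critical values taken from $H$ have level error $O(m^{-\gamma})$.
\end{remark}

\section{LOWER BOUNDS}\label{sec:lower}

Neither of the two exponents that limit $\gamma$ in Theorem \ref{thm:rate} can be increased.

\begin{theorem}\label{thm:lower}
Fix $k\ge1$.
\begin{itemize}
\item[(a)] There is a distribution $P$ on $[-1/2,1]$, with density bounded away from $0$ and $\infty$, for which $m\Delta_{m,m}$ converges to a positive limit.
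\item[(b)] Let $P$ be any distribution with more than $2k$ moments. If $\Delta_{m,m}=O(m^{-\gamma})$ for some $\gamma>0$, then \eqref{eq:mom} holds for every $\delta<2k\gamma$.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{thm:rate} needs both $k\ge1$ and some regularity of $P$. Let $m=n$, and suppose that either $k=0$ and $P$ is continuous, or $P$ is uniform on $\{0,1\}$. Then $k!\,T\in m^{-1}\mathbb Z$ while $H$ is continuous, so $\Delta_{m,m}$ is at least of order $m^{-1/2}$.
\end{remark}

\section{DISCUSSION}\label{sec:disc}

For regular distributions with enough moments, passing from $k=0$ to any $k\ge1$ improves the accuracy of the asymptotic null from $m^{-1/2}$ to $m^{-1}$. Some questions remain. We do not settle the endpoint $\gamma=\delta/(2k)$, which includes the case of exactly $4k$ moments. Condition \eqref{eq:den} is not needed for convergence alone, and it excludes supports that have gaps or avoid the origin. We do not know the weakest condition that can replace it. Finally, $H$ depends on $P$, and our results do not address the additional error from estimating it.

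\appendix
\section{Appendix}

\subsection{Standard Tools}

Let $\zeta_i$ be independent centered elements of a separable Banach space, $M=\max_i\|\zeta_i\|$, and $A\ge2$. The Hoffmann-J{\o}rgensen inequality (Ledoux and Talagrand, 1991, Theorem 6.20) gives
\begin{equation}\label{eq:hj}
\textstyle\E\|\sum_i\zeta_i\|^A\le C_A\big[(\E\|\sum_i\zeta_i\|)^A+\E M^A\big].
\end{equation}
In $(\R^d,\|\cdot\|_\infty)$, let $V=\max_\nu\sum_i\E\zeta_{i\nu}^2$. Then \eqref{eq:hj} and Lemma 8 of Chernozhukov et al.\ (2015) give
\begin{equation}\label{eq:max}
\textstyle\E\|\sum_i\zeta_i\|_\infty^A\le C_A\log^A(ed)\,\big(V^{A/2}+\E M^A\big).
\end{equation}
For Gaussian sums this holds without the term $\E M^A$.

By Koml\'os et al.\ (1975), the normalized empirical process of $j$ uniform variables can be coupled to a Brownian bridge so that their sup distance exceeds $(C\log j+x)/\sqrt j$ with probability at most $Ce^{-x/C}$, for all $x>0$.

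If $W$ is a linear combination of terms $\delta_{X_i}-P$ and copies of $G$, put $\varphi_W(x)=W1_{(x,\infty)}$. This function is almost surely bounded, and $Wf=\int\varphi_W\,df$ for the piecewise polynomials $f$ that we use. Both $\varphi_Z(x)$ and $\varphi_G(x)$ have variance at most $S(x)$.

\subsection{Proof of Lemma \ref{lem:basis}}

On $K_{s+1}$ we have $S\ge2^{-s}/C$, so \eqref{eq:den} gives the bounds on $p$. These give the bounds on lengths and on $|x|$.

(a) Equivalence of norms on polynomials gives $\|f\|_\infty+\TV(f)\le C|I|^{-1/2}(\int_If^2dx)^{1/2}$ for a cell $I$, which proves the first claim. It follows that a polynomial with $L_2(P)$ norm at most 1 on a shell in $K_{s+1}$ has coefficients at most $\Lambda$. This applies to each piece of a coarse function, since each tail contains a buffer.

(b) If the knot is not interior to $I$, then $g$ is polynomial on $I$, and $P(f_\nu g)=0$. Otherwise $|h_\nu(g)|\le\|g1_I\|_2\le|I|^kP(I)^{1/2}\le\Lambda2^{-3j/2}$, as $k\ge1$.

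(c) The difference is supported on a generation-$\ell$ cell $I$ containing the knot. We have $\TV(g1_I)\le2|I|^k$, and the projection of $g1_I$ has $L_2(P)$ norm at most $\Lambda2^{-3\ell/2}$. Now apply (a).

(d) For $f$ supported on the positive buffer and $0\le t\in K_s$,
$$
h[f](g_t^+)=\sum_{i=0}^k\frac{(-t)^{k-i}}{i!(k-i)!}P(fx^i),
$$
while $h[f]$ vanishes on all $g_t^-$. So $z$ prescribes the moments $P(fx^i)$. They are at most $C\|z\|_{K_1}$, and $Pf=0$ because $z$ has degree less than $k$. By the coefficient bound in the proof of (a), the Gram matrix of $1,x,\dots,x^k$ on the buffer has inverse of norm at most $\Lambda$. Solving for a polynomial $f$ gives the claim. The negative side is the same. \qed

\subsection{Proof of Lemma \ref{lem:gauss}}

(a) For $y\in\R$, $\|z+y\|_{K_s}=\max(\sup z+y,\,-\inf z-y)$. This is within $\epsilon$ of $r$ on a set of $y$ of length at most $4\epsilon$, which gives the first bound. By Lemma \ref{lem:basis}(d), there is a mean-zero $f$ with $h[f]=1$ for knots in $K_s$ and $\|f\|_2\le\Lambda$. With $\xi=Gf/\|f\|_2$, the process $G-\xi h[f]/\|f\|_2$ is independent of $\xi$. Conditioning on it gives the second bound.

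(b) Choose $A$ functions in $\cG_k$ with distinct knots interior to a first shell. They are linearly independent modulo constants in $L_2(P)$, so their values under $G$ have a bounded joint density.

(c) For $W=G$ or $Z$, we have $\|W\|_{K_s^c}\le\int_{K_s^c}|x|^{k-1}|\varphi_W|\,dx$, and $S\le2^{-s}$ on $K_s^c$. Minkowski's inequality and \eqref{eq:c0} give the bound for $G$. They also give $\E\|Z\|_{K^c}\le Cy$, where $y=2^{-c_0s_*}$.

Let $Z^>$ be the centered sum of the $w_i\delta_{z_i}1\{|w_i||z_i|^k>y\}$. As $y^{-q}\le Cm^{\kappa/2}$,
$$
\E\|Z^>\|\le Cm^{1-q/2}y^{1-q}=y\cdot o(m^{-\gamma}).
$$
Thus $\P(\|Z^>\|>y)=o(m^{-\gamma})$. The summands of $Z-Z^>$ have norm at most $2y$, so \eqref{eq:hj} gives $\E\|Z-Z^>\|_{K^c}^A\le C_Ay^A$. Since $y$ is polynomially small in $m$, Markov's inequality with large $A$ finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:smooth}}

The function $\Psi$ is smooth, being a Gaussian convolution. Let $\lambda=\sqrt{\log(ed)}$, and absorb $\theta$ into $z$.

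First let $u$ be supported on one class, with $\|u\|_\infty\le1$. Condition on the $\xi_\nu$ outside this class. By disjointness of supports, the event in the definition of $\Psi$ is a rectangle $\prod_\nu I_\nu$, possibly empty, in the remaining coordinates. After a shift by $tu$, its probability is $\prod_\nu\pi_\nu(t)$, where
$$
\pi_\nu(t)=\E[1\{\xi_\nu\in I_\nu\}E_\nu],\qquad E_\nu=\exp(tu_\nu\xi_\nu-t^2u_\nu^2/2).
$$
This is entire in $t$. Take complex $t$ with $|t|\le1/(10\lambda)$. Then $|E_\nu-1|\le1$ when $|\xi_\nu|\le2\lambda$, and $\E[|E_\nu-1|1\{|\xi_\nu|>2\lambda\}]\le C/d$ by Cauchy-Schwarz. Since $\E E_\nu=1$,
$$
|\pi_\nu(t)|=\big|\P(\xi_\nu\in I_\nu)-\E[1\{\xi_\nu\notin I_\nu\}(E_\nu-1)]\big|\le1+C/d.
$$
So the product is bounded by $e^C$. Cauchy's estimates give $|D^i\Psi[u,\dots,u]|\le C_i\lambda^i$ for all $i$, at every point.

Next let each of $u_1,\dots,u_j$ be supported on some class, with $\|u_i\|_\infty\le1$. The function $y\mapsto\Psi(\sum_iy_iu_i/\lambda)$ on $\R^j$ has pure partial derivatives of each order bounded by constants. Multiply it by a fixed smooth compactly supported function equal to 1 near 0. Integrating by parts in one coordinate at a time shows that the Fourier transform of the product is at most $C_j(1+|\omega|)^{-2j-1}$. Fourier inversion then gives $|D^j\Psi(0)[u_1,\dots,u_j]|\le C_j\lambda^j$. For general $u_i$, split each into its $J$ classes. \qed

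\subsection{Proof of Lemma \ref{lem:level}}

Evenness follows from the symmetry of $G$. By \eqref{eq:der} we may take $\ell\ge2$. Lemmas \ref{lem:basis}(b) and \ref{lem:gauss}(a) give
$$
|\Phi_{s,\ell}(\theta)-\Phi_{s,\ell-1}(\theta)|\le\Lambda2^{-3\ell/2}\|\theta\|_\infty.
$$

If $s_{\ell-1}=s-1$, we must also change the core. Let $Y=\sigma G+\sum_{\cN(s,\ell-1)}\theta_\nu h_\nu$. For $\nu\in\cN(s,\ell-1)\setminus\cN(s-1,\ell-1)$, the function $f_\nu$ vanishes on $K_{s-1}$ and is orthogonal to polynomials on each of its tails. So $h_\nu$ vanishes for knots in $K_{s-1}$, and
$$
0\le\Phi_{s-1,\ell-1}(\theta)-\Phi_{s,\ell-1}(\theta)\le\P(\|Y\|_{K_1}\le\|Y\|_{K_{s-1}^c}).
$$
For $g$ with knot outside $K_{s-1}$, at most $C\ell$ of the $h_\nu(g)$ are nonzero, and each is at most $(\E(Gg)^2)^{1/2}\le C2^{-c_0s}$ in size. By Lemma \ref{lem:gauss}(c), $\|Y\|_{K_{s-1}^c}\le C\ell2^{-c_0s/2}(1+\|\theta\|_\infty)$ except with probability $C_A2^{-Ac_0s/2}$. By Lemma \ref{lem:gauss}(b), the last display is therefore at most $C_A[\ell2^{-c_0s/2}(1+\|\theta\|_\infty)]^A$.

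Take $A=A_0\ge4/(c_0\eta)$. In either case we obtain
$$
|U_\ell(\theta)|\le\Lambda2^{-3\ell/2}(1+\|\theta\|_\infty)^{A_0}.
$$
For smooth $\chi$ on $[-1,1]$ and $\epsilon\le1$, Taylor's theorem and equivalence of norms on polynomials of degree 59 give $|\chi^{(j)}(0)|\le C(\epsilon^{-j}\|\chi\|_\infty+\epsilon^{60-j}\|\chi^{(60)}\|_\infty)$. Apply this to $\chi(t)=U_\ell(\theta+tu)$, with $\|u\|_\infty\le1$ and $\epsilon=2^{-\ell/40}$, using \eqref{eq:der}. For $j\le6$, both terms are at most $\Lambda2^{-1.35\ell}(1+\|\theta\|_\infty)^{A_0}$. Polarization gives the result. \qed

\subsection{Proof of Proposition \ref{prop:hybrid}}

\paragraph{Discretization.} Let $s=s_*$. By Lemma \ref{lem:basis}(c), $W(g-\Pi_{s,j}g)\to0$ as $j\to\infty$, uniformly over knots in $K$. Hence by Lemma \ref{lem:basis}(b),
$$
\Big\|W-\sum_{\cN(s,\ell_*)}(Wf_\nu)h_\nu\Big\|_K\le\Lambda\sum_{j\ge\ell_*}2^{-3j/2}M_j,
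$$
where $M_j$ is the largest $|Wf_\nu|$ over fine functions of generation $j$ in $K$. By \eqref{eq:max} and Lemma \ref{lem:basis}(a), $(\E M_j^{100})^{1/100}\le\Lambda j(1+2^{j/2}m^{-1/2})$. So the right side has $L_{100}$ norm at most $\Lambda m^{-9/8}$, and exceeds $m^{-11/10}$ with probability at most $m^{-2}$. Lemma \ref{lem:gauss}(a) now gives
\begin{equation}\label{eq:disc}
\P(\|\sigma G+W\|_K\le r)=\E\Phi_{\ell_*}(W\f)+o(1/m).
\end{equation}

\paragraph{Truncation.} From now on, fix $1\le\ell\le\ell_*$ and $s=s_\ell$, and use the coordinates in $\cN(s,\ell)$. Let $\tau=m^{1/2-\kappa}$, so that $\tau\ge2^{\ell/2}$. Let $\tf$ be $\f1\{|x|^k\le\tau\}$ minus its mean. By Lemma \ref{lem:basis}(a),
\begin{equation}\label{eq:env}
\|\tf(x)\|_\infty\le\Lambda\big(2^{\ell/2}+\min(|x|^k,\tau)\big)\le\Lambda\tau\le\sqrt m.
\end{equation}
The centered vector $\mathbf d=\f(X)-\tf(X)$ satisfies $\E\|\mathbf d\|_\infty^j\le\Lambda\tau^{j-q}$ for $j=1,2$. For any $R$ independent of $X$, we have $\E D\Phi_\ell(R)[\mathbf d]=0$, so \eqref{eq:der} gives
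$$
|\E\Phi_\ell(R+v_i\f(X))-\E\Phi_\ell(R+v_i\tf(X))|\le\Lambda v_i^2\,\E\big[\|\mathbf d\|_\infty(\|\tf(X)\|_\infty+\|\mathbf d\|_\infty)\big]\le\Lambda v_i^2\tau^{2-q}.
$$
The same bound holds for the Gaussian term, which is a weak limit of sums of such terms. Replacing one term at a time yields
\begin{equation}\label{eq:trunc}
|\E\Phi_\ell(W\f)-\E\Phi_\ell(W\tf)|\le\Lambda\tau^{2-q}=o(m^{-\gamma}).
\end{equation}

\paragraph{Grouping.} Let $\rho=2^\ell/m\le1$. Since $v_i^2\le\rho$, we can split the indices $i\ge1$ into at most $2/\rho$ groups, each with $\sum v_i^2\le2\rho$. Write $W\tf=B_0+\sum_jB_j$, where $B_0$ is the Gaussian term and $B_j$ is the sum over group $j$. Let $B_j'$ be independent centered Gaussian vectors with the covariances of the $B_j$.

Let $M$ be the maximum of $\|v_i\tf(X_i)\|_\infty$ over one group. By \eqref{eq:env}, $M\le1$. Since $2+2\gamma<q$, we also have
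$$
\textstyle\E M^{2+2\gamma}\le\Lambda\big(\rho^{1+\gamma}+\sum_i|v_i|^{2+2\gamma}\big)\le\Lambda\rho^{1+\gamma},
$$
where the sum is over the group. For fixed $A\ge4$ we have $M^A\le M^{2+2\gamma}$. So \eqref{eq:max} and H\"older's inequality give
\begin{equation}\label{eq:blocks}
\E\|B_j\|_\infty^2\le\Lambda\rho,\qquad\E\|B_j\|_\infty^A\le\Lambda\rho^{1+\gamma},\qquad\E\|B_j\|_\infty^3\le\Lambda\rho^{1+\gamma/2}.
\end{equation}
Here $A$ affects only a factor $C_A\ell^A$, so the exponent $C'$ in $\Lambda$ does not depend on $A$. The $B_j'$ satisfy \eqref{eq:blocks} too. By \eqref{eq:max}, any sum $R$ of $B_0$ and at most one of $B_j,B_j'$ for each $j$ satisfies $\E(1+\|R\|_\infty)^{A_0}\le C\ell^{A_0}\le\Lambda$.

\paragraph{Replacement.} Put $R_j=B_0+\sum_{1\le i<j}B_i+\sum_{i>j}B_i'$. Taylor's theorem, Lemma \ref{lem:level} and \eqref{eq:blocks} give
$$
\E U_\ell(R_j+B_j)-\E U_\ell(R_j+B_j')=\tfrac16\E D^3U_\ell(R_j)[B_j^{\otimes3}]+O(\Lambda2^{-4\ell/3}\rho^{1+\gamma}).
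$$
For fixed $u$, the function $D^3U_\ell(\cdot)[u^{\otimes3}]$ is odd, so it has mean zero under any centered Gaussian law. Replace $B_1,\dots,B_{j-1}$ in $R_j$ by $B_1',\dots,B_{j-1}'$ one at a time, with third-order remainders. This gives
$$
|\E D^3U_\ell(R_j)[u^{\otimes3}]|\le\Lambda2^{-4\ell/3}\rho^{\gamma/2}\|u\|_\infty^3.
$$
Take $u=B_j$, which is independent of $R_j$, and sum over $j$. We get
\begin{equation}\label{eq:lind}
|\E U_\ell(W\tf)-\E U_\ell(\bar\sigma G'\tf)|\le\Lambda2^{-4\ell/3}\rho^\gamma\le C2^{-\ell/4}m^{-\gamma}.
\end{equation}

Finally, $\bar\sigma G'$ is admissible, and $\sigma G+\bar\sigma G'$ has the law of $G$. Apply \eqref{eq:disc} and \eqref{eq:trunc} to both $W$ and $\bar\sigma G'$, write $\Phi_{\ell_*}=\Phi_\ell+\sum_{\ell<j\le\ell_*}U_j$, and sum \eqref{eq:lind}. \qed

\subsection{Statement and Proof of Lemma \ref{lem:move}}

Here and in the next subsection, $s=s_*$. Let $\osc(z)$ be the largest change in $z$ between two knots in $K$ that are on the same side and at most $m^{-8\kappa}$ apart.

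Let $\psi$ vanish outside $K_{s+1}$, with $P\psi=0$ and $\|\psi\|_\infty\le m^{1/4}$. Since $bw\ge\sqrt m/C$, the function $1+\psi/(bw)$ is a positive density with respect to $P$. The corresponding CDF is $F_\psi=F+I_\psi/(bw)$, where $F$ is the CDF of $P$ and $I_\psi(x)=\int_{-\infty}^x\psi\,dP$. To \emph{move} i.i.d.\ points $X_1,\dots,X_b\sim P$ by $\psi$ means to replace them by $X_i'=F_\psi^{-1}(F(X_i))$. For an interval $J$, put
$$
\zeta_i(g)=(g(X_i')-g(X_i))1\{X_i\in J\},\qquad R_J(g)=w\sum_{i=1}^b\big(\zeta_i(g)-\E\zeta_i(g)\big).
$$
Points outside $K_{s+1}$ stay fixed. So the move adds $h[\psi]+R_{K_{s+1}}$ to $w\sum_i(\delta_{X_i}-P)$.

\begin{lemma}\label{lem:move}
Let $J\subset K_{s+1}$ be an interval such that $I_\psi=0$ at its endpoints and $|I_\psi|\le y\le1$ on $J$. With probability at least $1-1/m$,
$$
\|R_J\|_K\le\Lambda m^{-1/2}y+m^{-2},\qquad\osc(R_J)\le\Lambda m^{-1/2-4\kappa}y+m^{-2}.
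$$
If $J$ is a buffer, then on each half of $K$, $R_J$ is a polynomial of degree at most $k-1$ in the knot.
\end{lemma}

\begin{proof}
The move maps $J$ onto itself. For $X_i\in J$ we have $|F(X_i')-F(X_i)|=|I_\psi(X_i')|/(bw)$, so $|X_i'-X_i|\le\epsilon:=\Lambda m^{-1/2}y$. Hence $|\zeta_i(g)|\le\Lambda\epsilon$.

Let $g,\bar g$ have knots $t<\bar t\le t+m^{-8\kappa}$ on the same side. Then $|g'-\bar g'|\le\Lambda(m^{-8\kappa}+1_{[t,\bar t]})$ on $J$. As $p\le\Lambda$ there, $\E(\zeta_i(g)-\zeta_i(\bar g))^2\le\Lambda\epsilon^2m^{-8\kappa}$. Since $bw^2\le1$ and $w\le m^{-1/2}$, Bernstein's inequality and a union bound give both estimates on a grid of knots with mesh $m^{-4}$. They extend to all knots in $K$, because $R_J$ is $\Lambda\sqrt m$-Lipschitz in the knot on each side.

For the last claim, the terms in $t^k$ cancel in $(X_i'-t)^k-(X_i-t)^k$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:extrap}}

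All processes are restricted to knots in $K$. Let $V=w\sum_{i=1}^{3b}(\delta_{X_i}-P)$ be one block. Couple it to $G$ by the Koml\'os-Major-Tusn\'ady theorem, and put $D=V-\sigma_0G$.

\paragraph{The noise.} Let $\ell=\lceil\frac35\log_2m\rceil$. Let $\mathcal E_c$ be the space of mean-zero functions that vanish outside $K$ and are polynomial on each generation-$\ell$ cell. It has an orthonormal basis made of the fine functions in $\cN(s,\ell)$ and $O(s)$ functions that are polynomial on each shell. Assign generation 0 to the latter. Let $\mathcal E_b$ be the space of functions that are polynomial with $P$-integral zero on each buffer and zero elsewhere, and choose an orthonormal basis of it.

Denote the union of the two bases by $(e_\nu)$. Put $\lambda_\nu=m^{-1/2+\kappa}2^{j/2}$ if $e_\nu\in\mathcal E_c$ has generation $j$, and $\lambda_\nu=m^{-\kappa}$ if $e_\nu\in\mathcal E_b$. With i.i.d.\ standard normal $\xi_\nu$, independent of the $X_i$ and $G$, define
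$$
\psi=\sum_\nu\lambda_\nu\xi_\nu e_\nu,\qquad\Gamma=h[\psi].
$$
Note that
\begin{equation}\label{eq:hs}
\sum_\nu\lambda_\nu^4\le\Lambda m^{-2+4\kappa}2^{3\ell}+Cm^{-4\kappa}\le Cm^{-4\kappa}.
\end{equation}
Adding $\Gamma$ to $\sigma_0G$ raises the variances of the independent coordinates $\sigma_0Ge_\nu$ from $\sigma_0^2$ to $\sigma_0^2+\lambda_\nu^2$, and leaves the independent remainder unchanged. By \eqref{eq:hs} and Pinsker's inequality, the two laws are within $Cm^{-2\kappa}$ in total variation.

\paragraph{Step 1: the coupling error is smaller than the noise.} The coupling gives $\|\varphi_D\|_\infty\le\Lambda m^{-1/2}$ with probability at least $1-1/m$. It also gives $\E|\varphi_D(x)|\le C\min(m^{-1/2}\log m,\sqrt{S(x)})$. By \eqref{eq:c0}, $\int|x|^{k-1}|\varphi_D|\,dx$ then has mean at most $Cm^{-c_0}\log m$. So this integral is at most $m^{-2\kappa}$ with probability at least $1-m^{-\kappa}$. Suppose both events hold.

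Write $Dg=\mathcal Lg+\int_{K^c}\varphi_Dg'\,dx$, where $\mathcal Lf$ is the integral of $\varphi_D\,df$ over the interior of $K$. The second term is, on each side, a polynomial of degree at most $k-1$ in the knot, bounded by $m^{-2\kappa}$. By Lemma \ref{lem:basis}(d), it equals $h[f]$ for some $f\in\mathcal E_b$ with $\|f\|_2\le\Lambda m^{-2\kappa}$. For the first term, $\mathcal L$ annihilates constants, so
$$
\mathcal Lg=\sum_{e_\nu\in\mathcal E_c}(\mathcal Le_\nu)\,h[e_\nu](g)+\mathcal L(g-\Pi_{s,\ell}g).
$$
By Lemma \ref{lem:basis}(a) and (c), $|\mathcal Le_\nu|\le\Lambda m^{-\kappa}\lambda_\nu$ and the last term is at most $\Lambda m^{-11/10}$. Thus
\begin{equation}\label{eq:Dhat}
\|D-\hat D\|_K\le\Lambda m^{-11/10},\qquad\text{where }\hat D=\sum_\nu d_\nu\lambda_\nu h[e_\nu],\quad\|d\|_\infty\le m^{-\kappa/2}.
\end{equation}
If either event fails, set $d=0$. The pair $(G,d)$ is independent of $\Gamma$.

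\paragraph{Step 2: creating the noise by moving the data.} We move the three thirds of the block in turn, by functions $\psi_1,\psi_2,\psi_3$. Each $\psi_i$ is independent of the third that it moves, so Lemma \ref{lem:move} applies conditionally. If an estimate used to construct some $\psi_i$ fails, we set it and the later ones to zero. The estimates below all hold except with probability $O(1/m)$.

Take $\psi_1=\psi$, provided $\max_\nu|\xi_\nu|\le\log m$. Then $\|\psi_1\|_\infty\le\Lambda m^{1/10+\kappa}\le m^{1/4}$, and $I_{\psi_1}$ vanishes at the endpoints of $K$ and of the buffers. For a fine $e_\nu$ of generation $j$, the function $I_{e_\nu}$ is supported on its cell and is bounded by $\Lambda2^{-j/2}$. So $|I_{\psi_1}|\le\Lambda m^{-1/2+\kappa}$ on $K$, while $|I_{\psi_1}|\le1$ on the buffers. By Lemma \ref{lem:move}, the first move adds $\Gamma+R_1+R_b$, where
\begin{equation}\label{eq:R1}
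\|R_1\|_K\le\Lambda m^{-1+\kappa},\qquad\osc(R_1)\le\Lambda m^{-1-3\kappa},
\end{equation}
and $R_b$ is, on each side, a polynomial of degree at most $k-1$ with $\|R_b\|_K\le\Lambda m^{-1/2}$.

By Lemma \ref{lem:basis}(d), choose $\psi_2$ with $h[\psi_2]=-R_b$ and $\|\psi_2\|_\infty\le\Lambda m^{-1/2}$. The second move adds $-R_b+R_2$, where $R_2$ also satisfies \eqref{eq:R1}.

The third move nearly cancels $R=R_1+R_2$. Divide the positive half of $K$ into intervals with lengths between $m^{-8\kappa}/2$ and $m^{-8\kappa}$. Let $\chi(t)=-R(g_t^+)$ at their endpoints, and let $\chi=0$ from the outer end of the buffer onward. Join consecutive values by affine copies of a fixed smooth monotone function that is constant near both ends. On $(0,\infty)$, put $\psi_3=(-1)^{k+1}\chi^{(k+1)}/p$. Taylor's formula gives $h[\psi_3](g_t^+)=\chi(t)$, and $\int_0^\infty\psi_3\,dP=\pm\chi^{(k)}(0)=0$. Treat the negative side in the same way. Then
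$$
\|h[\psi_3]+R\|_K\le\osc(R),\qquad\|\psi_3\|_\infty\le\Lambda m^{8\kappa(k+1)-1+\kappa}\le m^{-3/4}.
$$
The third move adds $h[\psi_3]+R_3$, with $\|R_3\|_K\le\Lambda m^{-5/4}$.

Let $V'$ be the block after the three moves. We have shown that $\|V'-V-\Gamma\|_K\le\Lambda m^{-1-3\kappa}$. Together with \eqref{eq:Dhat}, this gives, with probability at least $1-Cm^{-\kappa}$,
\begin{equation}\label{eq:couple}
V'=\sigma_0G+\hat D+\Gamma+R_*,\qquad\|R_*\|_K\le m^{-1-2\kappa}.
\end{equation}
On the exceptional event, set $R_*=0$.

The law of $V'$ is close to that of $V$. Indeed, let $\psi_1'$ be an independent copy of $\psi_1$. The chi-square divergence of the moved first third from $P^{\otimes b}$ is
$$
\E\bigg(1+\frac{P(\psi_1\psi_1')}{b^2w^2}\bigg)^b-1\le\prod_\nu\bigg(1-\frac{\lambda_\nu^4}{b^2w^4}\bigg)^{-1/2}-1+2\P(\psi_1\ne\psi)\le Cm^{-4\kappa}.
$$
Here we used $1+x\le e^x$, $bw^2\ge1/C$ and \eqref{eq:hs}. For $i=2,3$, conditionally on the noise and the earlier thirds, the divergence of the $i$th moved third from $P^{\otimes b}$ is at most $\exp(C\|\psi_i\|_2^2)-1\le\Lambda/m$. So the laws of $V'$ and $V$ are within $Cm^{-2\kappa}$ in total variation.

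\paragraph{Step 3: taking a convolution power.} Let $\mu,\mu_1,\mu_2,\mu_3,\mu_0$ be the laws of
$$
V,\qquad\sigma_0G+\hat D+\Gamma+R_*,\qquad\sigma_0G+\hat D+\Gamma,\qquad\sigma_0G+\Gamma,\qquad\sigma_0G.
$$
Then $\mu-\mu_0=\alpha+\beta+\omega$, where $\alpha=(\mu-\mu_1)+(\mu_3-\mu_0)$, $\beta=\mu_1-\mu_2$ and $\omega=\mu_2-\mu_3$. For a signed measure $\pi$, let $|\pi|$ be its total variation norm. Let $[\pi]$ be the supremum of $|\pi(B)|$ over closed $\|\cdot\|_K$-balls $B$ with any center. Then $[\pi*\pi']\le[\pi]\,|\pi'|$. We bound the three pieces separately.

First, the total variation bounds above and \eqref{eq:couple} give $|\alpha|\le Cm^{-\kappa}$.

Second, by Lemma \ref{lem:basis}(d) there is $f\in\mathcal E_b$ with $h[f]=1$ and $\|f\|_2\le\Lambda$. The noise is isotropic on $\mathcal E_b$, so $\Gamma$ has an independent Gaussian component that is constant in the knot, with standard deviation at least $m^{-\kappa}/\Lambda$. Lemma \ref{lem:gauss}(a) and the bound on $R_*$ give $[\beta]\le\Lambda m^{-1-\kappa}\le m^{-1-\kappa/2}$.

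Third, take independent copies $(G_i,d^{(i)},\Gamma_i)$ of $(G,d,\Gamma)$, for $i\le L/2$. Evaluate $\omega^{*L/2}$ on a ball, conditionally on everything except $\Gamma_1$. The result is a mixed finite difference of order $L/2$, with increments $d^{(1)},\dots,d^{(L/2)}$, of a function $\Psi$ as in Lemma \ref{lem:smooth} built from the $\lambda_\nu h[e_\nu]$. There are at most $m$ of these functions, in $O(\log m)$ classes. Hence
$$
[\omega^{*L/2}]\le C\big(m^{-\kappa/2}\log^{3/2}m\big)^{L/2}=O(m^{-3/2}).
$$

Each term in the expansion of $(\alpha+\beta+\omega)^{*L}$ contains a factor $\beta$, or $L/2$ factors $\alpha$, or $L/2$ factors $\omega$. The other factors have norm at most 4. So $[(\mu-\mu_0)^{*L}]=O(m^{-1-\kappa/2})$. Convolve with the law of the part of $Z$ outside the blocks, and expand by the binomial theorem. This gives
$$
\sum_{j=0}^L(-1)^j\binom Lj\P(\|Y_j\|_K\le r)=O(m^{-1-\kappa/2}),
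$$
where $Y_0=Z$. \qed

\subsection{Proof of Theorem \ref{thm:rate}}

The coefficients in Proposition \ref{prop:extrap} sum to 1. So Propositions \ref{prop:hybrid} and \ref{prop:extrap} give $\P(\|Z\|_K\le r)-\P(\|G\|_K\le r)=O(m^{-\gamma})$.

It remains to restore the knots outside $K$. Let $\epsilon=2^{-c_0s_*/2}$, which is polynomially small in $m$. For $W=Z$ and $W=G$,
\begin{equation}\label{eq:full}
0\le\P(\|W\|_K\le r)-\P(\|W\|\le r)\le\P(\|W\|_K\le\epsilon)+\P(\|W\|_{K^c}>\epsilon)=o(m^{-\gamma}).
\end{equation}
Indeed, Lemma \ref{lem:gauss}(c) bounds the second probability. Lemma \ref{lem:gauss}(b) bounds the first for $G$ and for $Y_1,\dots,Y_L$, and hence for $Z$ by Proposition \ref{prop:extrap}. This proves the theorem for large $m$. Enlarging $C$ covers all $m$. \qed

\subsection{Proof of Theorem \ref{thm:exp}}

Take $\gamma=1$ and fix $\ell$. For admissible $W$, put $a_j(W)=\sum_{i\ge1}v_i^j$. We claim that
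\begin{equation}\label{eq:edge}
\E\Phi_\ell(W\f)-\E\Phi_\ell(\bar\sigma\xi)=a_3(W)^2H_{3,\ell}+a_4(W)H_{4,\ell}+o(1/m).
\end{equation}
Let $R_i$ be $W\f$ with the $i$th summand removed and the later ones made Gaussian. The derivatives of $\Phi_\ell$ are bounded uniformly in $r$, and $\f(X)$ has $q>4$ moments. So by Taylor's theorem the left side of \eqref{eq:edge} equals
$$
\sum_{i\ge1}\bigg(\frac{v_i^3}6\E D^3\Phi_\ell(R_i)[\mathsf C_3]+\frac{v_i^4}{24}\E D^4\Phi_\ell(R_i)[\mathsf C_4]\bigg)+o(1/m).
$$
Removing a summand, or making any number of summands Gaussian, changes the mean of any fixed derivative of $\Phi_\ell$ by $O(m^{-1/2})$. So the second terms sum to $a_4(W)H_{4,\ell}+o(1/m)$. Since $D^3\Phi_\ell$ is odd, a second round of replacement gives
$$
\E D^3\Phi_\ell(R_i)[\mathsf C_3]=\sum_{1\le j<i}\frac{v_j^3}6\,\E D^6\Phi_\ell(\bar\sigma\xi)[\mathsf C_3\otimes\mathsf C_3]+O(1/m).
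$$
As $\sum_{1\le j<i}v_i^3v_j^3=a_3(W)^2/2+O(m^{-2})$, this proves \eqref{eq:edge}.

Insert \eqref{eq:edge} in Proposition \ref{prop:hybrid}, compare the results for $\ell$ and $\ell+1$, and let $m\to\infty$ through even values. Do this first with $m$ weights $\pm\bar\sigma/\sqrt m$, half of each sign, and then with all signs positive. This gives $\|H_{j,\ell+1}-H_{j,\ell}\|_\infty\le C2^{-\ell/4}$, first for $j=4$ and then for $j=3$. So the limits exist, and
\begin{equation}\label{eq:lim}
\|H_j-H_{j,\ell}\|_\infty\le C2^{-\ell/4},\qquad j=3,4.
\end{equation}
Letting $m\to\infty$ and then $\ell\to\infty$, the left side of Proposition \ref{prop:hybrid} equals $a_3(W)^2H_3+a_4(W)H_4+o(1/m)$.

For $Y_j$, we have $a_3=\sum_iw_i^3-3jbw^3$ and $a_4=\sum_iw_i^4-3jbw^4$. The correction is thus a polynomial in $j$ of degree at most $2<L$, and the combination in Proposition \ref{prop:extrap} returns its value at $j=0$. Finally, use \eqref{eq:full} and
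$$
\Big(\sum_iw_i^3\Big)^2=\frac{(n-m)^2}{mnN},\qquad\sum_iw_i^4=\frac{n^2-mn+m^2}{mnN}.
$$
The expansion itself shows that $H_3,H_4$ depend only on $P$ and $k$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

(a) Any such $P$ satisfies \eqref{eq:den}, so Theorem \ref{thm:exp} gives $m\Delta_{m,m}\to\|H_4\|_\infty/2$. We choose $P$ so that, for large $r$, $H_4(r)$ is governed by the single function $g_0=g_0^+$.

For $g\in\cG_k\setminus\{g_0\}$, put
$$
c_g=k!\,\big(g(1)-g(-1/2)\big)\in(-1,1),\qquad u_g=\frac{g-c_gg_0}{1-|c_g|},\qquad\Omega(z)=\sup_{g\ne g_0}\frac{|z(g)-c_gz(g_0)|}{1-|c_g|}.
$$
Then $\|z\|\le\max(|z(g_0)|,\Omega(z))$, and $u_g(1)=u_g(-1/2)$. For $g=g_t^-$ we have $1-|c_g|\ge1/2$. For $g=g_t^+$ with $0<t\le1$, we have $1-c_g\ge t$ and $u_g=g_0+(g-g_0)/(1-c_g)$. It follows that the $u_g$ have uniformly bounded sup norm and variation on $[-1/2,1]$, and are uniformly Lipschitz on $[-1/2,0]$ and on $[1/2,1]$.

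So $\Omega(G)$ is finite almost surely. Moreover, $\sup_g\mathrm{Var}_P(u_g)\to0$ as $P$ tends weakly to the uniform law on $\{-1/2,1\}$. Meanwhile the variance $v$ and fourth cumulant $c_4$ of $g_0(X)$ have nonzero limits. By Gaussian concentration for suprema, we can therefore fix $P$ as in the statement such that $c_4\ne0$ and
$$
\P(\Omega(G)>r)\le Ce^{-42r^2/v}\quad\text{for all }r>0.
$$

Define $\Phi^0_\ell$ as $\Phi_\ell$, but with $|z(g_0)|$ in place of $\|z\|_{K_{s_\ell}}$. Since $g_0-Pg_0$ lies in the span of the coarse functions,
$$
H^0(r):=\tfrac1{24}\E D^4\Phi_\ell^0(\bar\sigma\xi)[\mathsf C_4]=\frac{c_4}{12v^2}\,\phi'''(r/\sqrt v)
$$
for every $\ell\ge1$, where $\phi$ is the standard normal density. The difference $U=\Phi_\ell^0-\Phi_\ell$ takes values in $[0,1]$, and
$$
\textstyle\E U(\bar\sigma\xi)\le\P\big(\Omega(\sigma G+\bar\sigma\sum_\nu\xi_\nu h_\nu)>r\big)\le2\P(\Omega(G)>r).
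$$
The last step holds because $\Omega$ is a seminorm, and adding a suitable independent symmetric process to its argument gives a copy of $G$.

Gaussian integration by parts bounds $|\E D^4U(\bar\sigma\xi)[u_1,\dots,u_4]|$ by $C(\E U(\bar\sigma\xi)^2)^{1/2}$ times the product of the Euclidean norms of the $u_i$. The Euclidean norm of $\f(X)$ is at most $\Lambda2^\ell$. With \eqref{eq:lim}, this gives
$$
|H_4(r)-H^0(r)|\le C2^{-\ell/4}+C2^{5\ell}e^{-21r^2/v}.
$$
Choose $2^\ell$ within a factor 2 of $e^{4r^2/v}$. The right side is then $O(e^{-r^2/v})$, which is $o(|H^0(r)|)$ as $r\to\infty$. So $H_4(r)\ne0$ for all large $r$.

(b) Let $m=n$ and $g\in\{g_0^+,g_0^-\}$. The variables $\zeta_i=g(x_i)-g(y_i)$ are independent and symmetric, and $Zg=(2m)^{-1/2}\sum_i\zeta_i$. By L\'evy's inequality and the Gaussian tail of $\|G\|$,
$$
\P\Big(\max_i|\zeta_i|>\sqrt{2m}\log m\Big)\le2\P(\|Z\|>\log m)\le2\Delta_{m,m}+2\P(\|G\|>\log m)=O(m^{-\gamma}).
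$$
Hence $\P(|\zeta_1|>\sqrt{2m}\log m)=O(m^{-1-\gamma})$, and so $\P(g(X)>2\sqrt{2m}\log m)=O(m^{-1-\gamma})$. Thus $|X|^k$ has moments of every order below $2+2\gamma$. \qed

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

B. Alpert (1993). A class of bases in $L^2$ for the sparse representation of integral operators. \emph{SIAM J. Math. Anal.} 24.

S. Alvarez-Andrade, S. Bouzebda and A. Lachal (2016). Strong approximations for the $p$-fold integrated empirical process with applications to statistical tests. arXiv:1611.04513.

N. Anderson, P. Hall and D. Titterington (1998). Edgeworth expansions in very-high-dimensional problems. \emph{J. Statist. Plann. Inference} 70.

V. Bentkus and F. G\"otze (1996). Optimal rates of convergence in the CLT for quadratic forms. \emph{Ann. Probab.} 24.

H. Bergstr\"om (1951). On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.} 34.

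V. Chernozhukov, D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. \emph{Ann. Statist.} 42.

V. Chernozhukov, D. Chetverikov and K. Kato (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162.

V. Chernozhukov, D. Chetverikov and Y. Koike (2023). Nearly optimal central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Appl. Probab.} 33.

C.-G. Esseen (1945). Fourier analysis of distribution functions. \emph{Acta Math.} 77.

X. Fang and Y. Koike (2021). High-dimensional central limit theorems by Stein's method. \emph{Ann. Appl. Probab.} 31.

F. G\"otze (1981). On Edgeworth expansions in Banach spaces. \emph{Ann. Probab.} 9.

Y. Ingster and I. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Y. Koike (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

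J. Koml\'os, P. Major and G. Tusn\'ady (1975). An approximation of partial sums of independent RV's, and the sample DF. I. \emph{Z. Wahrsch. Verw. Gebiete} 32.

M. Ledoux and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

S. Paik, M. Celentano, A. Green and R. J. Tibshirani (2023). Integral probability metrics meet neural networks: the Radon-Kolmogorov-Smirnov test. arXiv:2309.02422.

V. Sadhanala, Y.-X. Wang, A. Ramdas and R. J. Tibshirani (2019). A higher-order Kolmogorov-Smirnov test. \emph{AISTATS}. arXiv:1903.10083.

Y.-X. Wang, A. Smola and R. J. Tibshirani (2014). The falling factorial basis and its statistical applications. \emph{ICML}.

}
\end{document}
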